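# On the Approximability of the Budgeted Priority $p$-Median Problem with Upgradable Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, clients and facilities carry service levels, each level has its own budget of facilities, and the clients must be connected to opened facilities of sufficient level at minimum total distance. We ask how well the problem can be approximated, for an unbounded number $L$ of levels, if a facility may be *upgraded*, that is, operated at a higher level and charged to the budget of that level. For this model, we give a deterministic polynomial-time algorithm that works in every metric. Given an integer $s\ge0$, it opens at most $s$ facilities beyond the budgets and has ratio $O(1+\log(\min\{L,\log n\})/(s+1))$, where $n$ is the number of clients and facilities. The ratio is therefore $O(\log\log n)$ with no violation, and constant with $O(\log\log n)$ extra facilities. For every $s$, the dependence on $n$ is optimal up to a constant factor, even on the real line, unless NP has quasi-polynomial-time algorithms. If client multiplicities are written in binary, the dependence on $L$ is optimal unless P = NP.

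**Keywords** Approximation algorithms · Facility location · $p$-Median · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

A planner who can afford only a limited number of facilities must decide where they serve the clients best. The $p$-MEDIAN problem models this decision by asking for at most $p$ facilities that minimize the total distance of the clients from their nearest opened facilities. Charikar et al. [1] gave its first constant-factor approximation. The ratio was later reduced to $2+\varepsilon$ [2], and a recent preprint obtains $1+2e^{-1}+\varepsilon$ [3].

Many services are organized in levels. A hospital can treat the patients of a clinic but not conversely, and the two kinds of facilities are funded separately. Kumar and Sabharwal [4] modeled this situation as follows.

**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN [4]) The input consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $\delta$, a level $\ell(x)\in\{1,\dots,L\}$ for each $x\in\mathcal C\cup\mathcal F$, and positive integer budgets $p_1,\dots,p_L$. A solution opens at most $p_i$ facilities of each level $i$, and connects each client $c$ to an opened facility of level at least $\ell(c)$. The total connection distance is to be minimized.

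Kumar and Sabharwal [4] obtained a constant ratio for two levels, and proved that the natural relaxation has an unbounded integrality gap from four levels on. The later guarantees for arbitrary $L$ take time exponential in $p=\sum_i p_i$. Feng et al. [5] achieved the ratio $3+\varepsilon$ in general metrics, and Zhang et al. [6] achieved $1+\varepsilon$ in Euclidean spaces.

Definition 1 combines two restrictions. Clients need facilities of sufficient level, and each location is tied to a single level. The second restriction is often too strict, since a location suitable for a clinic may be developed into a hospital if the hospital budget pays for it. This suggests a question that, to our knowledge, has not been considered: *what is the best polynomial-time approximation ratio when facilities can be upgraded?*

### 1.1 Our Results

**Definition 2** (UPGRADABLE PRIORITY $p$-MEDIAN) The input is as in Definition 1. A solution opens a set of facilities and gives each opened facility $f$ an *operating level* $\lambda(f)\in\{\ell(f),\dots,L\}$. It connects each client $c$ to an opened facility $f$ with $\lambda(f)\ge\ell(c)$. If $n_i$ facilities operate at level $i$, the *surplus* of the solution is $\sum_i\max\{0,n_i-p_i\}$. We write opt for the minimum total connection distance of a solution with surplus zero.

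This is the special case of Definition 1 in which each facility has co-located copies at all higher levels. Solutions with positive surplus correspond to the pseudo-solutions of Li and Svensson [7], and their cost is always compared with opt. Clients may have positive integer multiplicities, and $n=|\mathcal C|+|\mathcal F|$ counts them with multiplicity.

**Theorem 1** *Given an instance of UPGRADABLE PRIORITY $p$-MEDIAN and an integer $s\ge0$, one can deterministically find a solution with surplus at most $s$ and cost*
$$O\left(1+\frac{\log(\min\{L,\log n\})}{s+1}\right)\mathrm{opt}.$$
*The running time is polynomial, even if the multiplicities are written in binary.*

The whole trade-off between cost and surplus is tight.

**Theorem 2** *There is a constant $\eta>0$ with the following property. Suppose that a deterministic polynomial-time algorithm finds a solution with surplus at most $s$ and cost at most $\rho\cdot\mathrm{opt}$ for each instance of UPGRADABLE PRIORITY $p$-MEDIAN on the real line, where $\rho\ge1$ and $s\ge0$ is an integer.*

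1. *If $\rho$ and $s$ are functions of $n$ with $\rho\cdot(s+1)\le\eta\log\log n$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\log^{O(1)}N})$. This holds even if the clients are listed one by one.*
2. *If $\rho$ and $s$ are functions of $L$ with $\rho\cdot(s+1)\le\eta\log L$ for all large $L$, and multiplicities are written in binary, then $\mathrm P=\mathrm{NP}$.*

*Both statements hold even if every facility has level $1$ or $L$.*

Thus, unless NP has quasi-polynomial-time algorithms, the best ratio without surplus is $\Theta(\log\log n)$, and the least surplus permitting a constant ratio is also $\Theta(\log\log n)$. As a by-product of the reduction, we show that the opposite kind of flexibility gives no comparable guarantee.

**Proposition 1** *Replace $\lambda(f)\ge\ell(f)$ by $\lambda(f)\le\ell(f)$ in Definition 2, and require surplus zero. For some constant $\eta'>0$, the resulting problem is NP-hard to approximate within $n^{\eta'}$ on the real line.*

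### 1.2 Our Techniques

We read the levels from highest to lowest as stages in time. A solution becomes a growing set of facilities, and the level of a facility becomes a deadline for opening it. Without deadlines, this is a discrete form of Drezner's progressive $p$-median problem [8]. Mettu and Plaxton [9] gave a constant ratio for such growing solutions when all stages have the same clients. Our lower bounds rely on deadlines and say nothing about these special cases.

The algorithm rounds a linear program. As in [1], it finds disjoint regions that each contain almost one fractional facility, and it leaves some of them empty to meet the budget. With deadlines, the decision to leave a region empty may be permanent, so it cannot be made separately at each stage. We therefore link the regions into chains with $O(\log n)$ members. A decision about a chain saves part of the budget during a union of $O(\log n)$ intervals of stages. Choosing the decisions is a covering problem, which we round with a loss logarithmic in the number of intervals. The outcome is a service radius for each client. A greedy procedure, which uses geometric radius classes as in work on priority $k$-center [10], turns these radii into a solution.

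For the lower bounds, we build a gadget on the line that saves one facility at any prescribed set of stages. This encodes SET COVER. The gadget has size exponential in the size of the set, so we apply it to the reduction of Lund and Yannakakis [11] with sets of polylogarithmic size.

### 1.3 Preliminaries

Logarithms have base two, and $[t]=\{1,\dots,t\}$. Let $\delta(c,\mathcal D)=\min_{f\in\mathcal D}\delta(c,f)$ and $\mathcal B(z,r)=\{f\in\mathcal F:\delta(z,f)\le r\}$. Balls are thus sets of facilities. Sums over clients count multiplicities, and our algorithm treats all copies of a client identically.

The *stage* of a client $c$ is $t_c=L+1-\ell(c)$, and the *deadline* of a facility $f$ is $\tau_f=L+1-\ell(f)$. Let $P_t=p_L+\dots+p_{L+1-t}$. A *schedule* is a sequence $\emptyset=\mathcal D_0\subseteq\mathcal D_1\subseteq\dots\subseteq\mathcal D_L\subseteq\mathcal F$ in which each $f\in\mathcal D_t\setminus\mathcal D_{t-1}$ satisfies $t\le\tau_f$. Its cost is $\sum_c\delta(c,\mathcal D_{t_c})$.

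**Lemma 1** *Solutions with surplus at most $s$, and schedules with $|\mathcal D_t|\le P_t+s$ for all $t\in[L]$, can be converted into each other in polynomial time without increasing the cost.*

**Proof** Given a solution, let $\mathcal D_t$ consist of the opened facilities with $\lambda(f)\ge L+1-t$. Given a schedule, list $\mathcal D_L$ in order of opening, and operate the $j$-th facility at level $L+1-t$, where $t$ is the first stage with $j\le P_t+s$. This $t$ is no later than the opening stage of the facility. Hence its operating level is permitted, and it can serve all clients that it served in the schedule. Only the budget of level $L$ can be exceeded, and by at most $s$. ∎

The lower bounds use three known results. The first follows from parallel repetition [12] applied to the bounded-occurrence 3SAT instances of Feige [13], with vertices duplicated to equalize the degrees.

**Lemma 2** ([12, 13]) *Given a 3SAT formula of size $N$ and an integer $q\ge2$, one can construct in $N^{O(\log q)}$ time a regular bipartite graph $(U,W,E)$ of degree $q^{O(1)}$, a label set $\Sigma$ of size $q^{O(1)}$, and maps $\psi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property. Say that a labeling of the vertices satisfies $e=(u,w)$ if $\psi_e$ maps the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $q^{-2}$ fraction of them.*

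**Lemma 3** ([14]) *Given a set $\Sigma$ with $|\Sigma|\ge2$ and an integer $q\ge1$, one can construct in $2^{O(q)}|\Sigma|^{O(1)}$ time a set $\mathcal Z\subseteq\{0,1\}^\Sigma$ of size at most $2^{O(q)}\log|\Sigma|$ in which every pattern on at most $q$ coordinates occurs.*

**Lemma 4** ([15]) *SET COVER with $m$ elements is NP-hard to approximate within $\frac12\ln m$.*

## 2 Covering with Unions of Intervals

In this section we prove the rounding lemma behind Theorem 1. It follows the scheme of randomized rounding with alteration [16], which gives similar bounds for covering programs with few nonzero entries per column [17]. Our columns may have many nonzero entries, but these form few intervals. For $\sigma=1$, related bounds for geometric multi-cover were obtained by quasi-uniform sampling [18].

**Lemma 5** *Consider a family of items, where item $j$ has a rational price $w_j\ge0$ and a rational value $v_j\in[0,1]$, and covers a union of at most $\Lambda$ disjoint intervals of $[L]$. Let $\mu_t$ be the total value of the items covering $t$. Given an integer $\sigma\ge1$, one can find in deterministic polynomial time a subfamily that covers each $t$ more than $\mu_t-\sigma$ times and has price at most $\beta\sum_jw_jv_j$, where $\beta=18+32\lceil\log(4\Lambda)\rceil/\sigma$.*

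**Proof** Let $\alpha=\beta-2$. We take every item with $v_j\ge1/\alpha$. Such an item has price at most $\alpha w_jv_j$ and contributes at least its value to each stage that it covers. It thus suffices to treat the remaining items, and we assume that $v_j<1/\alpha$ for all $j$. Stages with $\mu_t<\sigma$ need no cover. We will cover every other stage at least $\lfloor\mu_t\rfloor$ times.

Sample each item independently with probability $\alpha v_j$. Call $t$ *deficient* if $\mu_t\ge\sigma$ and fewer than $\lfloor\mu_t\rfloor$ sampled items cover it. Give each interval $I$ the price $w_I$ and the value $v_I$ of its item. Intervals containing a common stage belong to distinct items.

For a deficient stage $t$, let $\theta_t$ be a weighted median of the lengths of the intervals containing $t$. Thus those of length at most $\theta_t$ have total value at least $\mu_t/2$, and so do those of length at least $\theta_t$. We *mark* the former.

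Taking each marked interval to the extent $2v_I\le1$ covers every deficient stage $t$ fractionally at least $\lfloor\mu_t\rfloor$ times. Interval matrices are totally unimodular, so we can find a set of marked intervals that meets the same demands at price at most $2\sum_{I\text{ marked}}w_Iv_I$. Adding their items to the sample gives a valid subfamily.

We now bound the probability that an interval $I=[a,b]$ is marked. For $z\in\{a,b\}$ and $t\in I$, let $\mathcal J(z,t)$ be the family of intervals containing both $z$ and $t$. For fixed $z$, these families are totally ordered by inclusion. For each integer $i\ge0$, let $\mathcal J_{z,i}$ be the smallest of them with total value in $[2^i\sigma/4,\,2^{i+1}\sigma/4)$, if there is one. The corresponding *bad event* is that fewer than $2^{i+1}\sigma$ members of $\mathcal J_{z,i}$ are sampled.

Suppose that $I$ is marked because of $t$. Every interval that contains $t$ and is at least as long as $I$ contains $a$ or $b$. Hence one of the two families $\mathcal J(z,t)$ has value at least $\mu_t/4\ge\sigma/4$. Let this value lie in $[2^i\sigma/4,\,2^{i+1}\sigma/4)$. Since $t$ is deficient, fewer than $\mu_t<2^{i+1}\sigma$ members of this family are sampled. The family contains $\mathcal J_{z,i}$, so a bad event of $I$ occurs.

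The number of sampled members of $\mathcal J_{z,i}$ is a sum of independent indicators with mean at least $\alpha2^i\sigma/4\ge2\cdot2^{i+1}\sigma$. The number $Z_I$ of bad events of $I$ that occur therefore satisfies
$$\mathbb E[Z_I]\le2\sum_{i\ge0}\exp(-\alpha2^i\sigma/32)\le2\sum_{i\ge0}(4\Lambda)^{-2^i}\le\frac{2}{4\Lambda-1}\le\frac1\Lambda,$$
where the first step is the Chernoff bound and the second follows from the choice of $\alpha$.

The final price is at most $\Phi=\sum_{j\text{ sampled}}w_j+2\sum_Iw_Iv_IZ_I$. Each item has at most $\Lambda$ intervals, so $\mathbb E[\Phi]\le(\alpha+2)\sum_jw_jv_j$. There are polynomially many bad events, and each is a threshold event for a sum of independent indicators. Their conditional probabilities can thus be computed by dynamic programming. The method of conditional expectations finds a sample with $\Phi\le\mathbb E[\Phi]$, which proves Lemma 5. ∎

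## 3 Our Algorithm

Fix an optimal schedule. If $\mathrm{opt}>0$, let $G$ be its largest connection distance, so that $G\le\mathrm{opt}$. If $\mathrm{opt}=0$, let $G$ be one hundredth of the least positive client–facility distance, or $1$ if no such distance exists. There are polynomially many candidates for $G$, and the algorithm tries them all. It solves the linear program
$$\begin{aligned}
\min\quad&\textstyle\sum_{c,f}\delta(c,f)\,x(c,f)\\
\text{s.t.}\quad&\textstyle\sum_fx(c,f)=1,\qquad 0\le x(c,f)\le y_{t_c}(f),\\
&x(c,f)=0\quad\text{if }\delta(c,f)>G,\\
&0\le y_1(f)\le\dots\le y_L(f)\le1,\\
&y_t(f)=y_{\tau_f}(f)\quad\text{if }t\ge\tau_f,\\
&\textstyle\sum_fy_t(f)\le P_t,
\end{aligned}\tag{1}$$
where the constraints range over all clients $c$, facilities $f$ and stages $t$. Let $(x,y)$ be an optimal solution. Its value is at most opt. We write $y_t(\mathcal X)=\sum_{f\in\mathcal X}y_t(f)$.

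Let $K=\lceil\log_4n\rceil$, and let $r_k=4^{k-K}G$ for each *scale* $k\in\{0,\dots,K\}$. Define
$$\gamma(c,k)=\max\{0,\,1-y_{t_c}(\mathcal B(c,r_k))\}.$$
We have $\gamma(c,K)=0$ and
$$\sum_{c,k}r_k\gamma(c,k)\le\sum_{c,f}x(c,f)\sum_{k:\,r_k<\delta(c,f)}r_k\le\frac43\,\mathrm{opt},\tag{2}$$
where the first step holds because $c$ is assigned outside $\mathcal B(c,r_k)$ to the extent of at least $\gamma(c,k)$, and the second sums a geometric series.

### 3.1 The Chaining Step

A set $\mathcal X\subseteq\mathcal F$ is *heavy* at stage $t$ if $y_t(\mathcal X)>3/4$, and *rich* at $t$ if $y_t(\mathcal X)>3/2$. Both properties persist at later stages.

For each scale $k$, we scan the clients $z$ for which $\mathcal B(z,r_k)$ is ever heavy, in order of the first stage at which this happens. We select $z$ if its ball is disjoint from the balls already selected at this scale. Each selection creates a *node* $u$ of scale $k$, with center $z_u=z$ and radius $r_u=r_k$. Its *core* is $\mathcal B(z_u,r_u)$, and its *region* is $\mathcal R(u)=\mathcal B(z_u,3r_u)$. Distinct nodes of the same scale have disjoint cores.

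For each scanned client $c$, let $\pi_k(c)$ be the first node of scale $k$ whose core meets $\mathcal B(c,r_k)$. Its center is within distance $2r_k$ of $c$. By the scanning order, its core is heavy whenever $\mathcal B(c,r_k)$ is.

The *parent* of a node $u$ of scale $k<K$ is $\pi_{k+1}(z_u)$. The core of the parent is heavy whenever that of $u$ is. If $u$ is $\pi_k(c)$ or an ancestor of it, then
$$\mathcal B(c,r_k)\subseteq\mathcal R(u).\tag{3}$$
This is immediate for $u=\pi_k(c)$. Otherwise, it follows from $\delta(c,z_u)\le2r_u(1+\frac14+\cdots)\le\frac83r_u$ and $r_k\le r_u/4$.

A node $u$ is *isolated* at $t$ if its core is heavy at $t$ and $\mathcal B(z_u,8r_u)$ is not rich at $t$. It is *maximal* at $t$ if it is isolated at $t$ and has no parent that is isolated at $t$. We will repeatedly use the following consequence of these definitions.

> (∗) If $u$ is isolated at $t$, then any two subsets of $\mathcal B(z_u,8r_u)$ that are heavy at $t$ intersect.

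We *link* a node to its parent if both are isolated at some common stage. The connected components formed by the links are called *chains*.

**Lemma 6** *The following statements hold.*

1. *The stages at which a given node is maximal form an interval, possibly empty.*
2. *Distinct nodes that are maximal at the same stage have disjoint regions.*
3. *A chain has at most $K+1$ nodes, and at most one of them is maximal at any given stage.*

**Proof** When the core of $u$ is heavy, so is the core of its parent $u'$. Hence $u$ is maximal exactly when its core is heavy, $\mathcal B(z_u,8r_u)$ is not rich, and $\mathcal B(z_{u'},8r_{u'})$ is rich. The last condition is omitted if $u$ has no parent. Each condition holds on an interval of stages, which proves the first statement.

For the second statement, suppose that $u$ and $w$ are maximal at $t$, that $r_u\le r_w=r$, and that their regions meet. Then $\delta(z_u,z_w)\le3r_u+3r$. If $r_u=r$, the core of $u$ lies in $\mathcal B(z_w,7r)$. It meets the core of $w$ by (∗), and so $u=w$.

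If $r_u<r$, then $u$ has a parent $u'$ whose core is heavy, and $\delta(z_{u'},z_w)\le2r_{u'}+3r_u+3r$. When $r_{u'}=r$, the core of $u'$ lies in $\mathcal B(z_w,7r)$, so $u'=w$ by (∗). When $r_{u'}\le r/4$, the ball $\mathcal B(z_{u'},8r_{u'})$ lies in $\mathcal B(z_w,8r)$ and is not rich. In both cases $u'$ is isolated at $t$, contradicting the maximality of $u$.

For the third statement, suppose that two distinct children of $w$ are linked to it, as witnessed by stages $t\le t'$. At stage $t'$, their cores are disjoint heavy subsets of $\mathcal R(w)$, contradicting (∗). A chain is therefore a path with at most one node of each scale. By (3), the region of a node contains the nonempty cores of its descendants. The second statement now shows that two nodes of a chain cannot be maximal at the same stage. ∎

### 3.2 The Selection Step

For a node $u$ that is maximal at $t$, let $g_t(u)=\max\{0,\,1-y_t(\mathcal R(u))\}$. This is less than $1/4$. Let $\Gamma_t$ be the sum of $g_t(u)$ over the nodes that are maximal at $t$.

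We define an instance of the covering problem of Lemma 5. An item is a pair $(\mathcal Q,i)$, where $\mathcal Q$ is a chain and $i\ge2$ is an integer.

- The item *covers* stage $t$ if $\mathcal Q$ has a node $u$ that is maximal at $t$ and satisfies $2^{-i-1}<g_t(u)\le2^{-i}$.
- The item *blocks* a pair $(c,k)$ if $2^{-i-1}<\gamma(c,k)<1/4$ and $\pi_k(c)\in\mathcal Q$.
- Its value is $4\cdot2^{-i}$, and its price is the sum of $4r_k$ over the pairs $(c,k)$ that it blocks.

Here $\pi_k(c)$ is defined whenever $\gamma(c,k)<1/4$. We create only the items that cover some stage, so there are polynomially many. Since $g_t(u)$ is nonincreasing in $t$, Lemma 6 shows that each item covers a union of at most $\Lambda=\min\{L,K+1\}$ disjoint intervals. The items covering $t$ correspond bijectively to the nodes $u$ that are maximal at $t$ and have $g_t(u)>0$. Their total value is at least $4\Gamma_t$.

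We apply Lemma 5 with $\sigma=4(s+1)$. A node that is maximal at $t$ is *released* at $t$ if the corresponding item is chosen. The number $N_t$ of nodes released at $t$ satisfies
$$N_t>4\Gamma_t-4(s+1).\tag{4}$$

For each client $c$, let $k(c)$ be the least scale $k$ such that $\gamma(c,k)<1/4$ and no chosen item blocks $(c,k)$. Such a scale exists because $\gamma(c,K)=0$. Define
$$\mathcal B_c=\mathcal B(c,r_{k(c)}),\qquad R_c=16r_{k(c)},\qquad t'_c=\min\{t_c,\ \max_{f\in\mathcal B_c}\tau_f\}.$$
We will open a facility near $c$ by stage $t'_c$. If $t'_c<t_c$, then every facility of $\mathcal B_c$ has deadline at most $t'_c$, so $y_{t'_c}$ and $y_{t_c}$ agree on $\mathcal B_c$. In all cases,
$$y_t(\mathcal B_c)\ge1-\gamma(c,k(c))>3/4\qquad\text{for every }t\ge t'_c.\tag{5}$$

The next two lemmas show that the selected radii are small and compatible with the budgets.

**Lemma 7** $\sum_cr_{k(c)}\le G+86\beta\cdot\mathrm{opt}$, *where $\beta$ is given by Lemma 5.*

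**Proof** If $k(c)>0$, then $r_{k(c)}=4r_k$ for $k=k(c)-1$. For this $k$, either $\gamma(c,k)\ge1/4$ or a chosen item blocks $(c,k)$. The items blocking a pair $(c,k)$ belong to one chain and have $2^{-i}<2\gamma(c,k)$, so their values sum to at most $16\gamma(c,k)$. Consequently,
$$\begin{aligned}
\sum_cr_{k(c)}&\le nr_0+\sum_{(c,k):\,\gamma(c,k)\ge1/4}4r_k+\beta\sum_{(c,k):\,\gamma(c,k)<1/4}64r_k\gamma(c,k)\\
&\le G+64\beta\sum_{c,k}r_k\gamma(c,k)\\
&\le G+86\beta\cdot\mathrm{opt},
\end{aligned}$$
where the first step uses the price bound of Lemma 5, the second uses $r_0\le G/n$, and the third follows from (2). ∎

**Lemma 8** *Let $\mathcal A$ be a set of clients with $t'_c\le t$ whose balls $\mathcal B(c,R_c)$ are pairwise disjoint. Then $|\mathcal A|\le P_t+s$.*

**Proof** All properties in this proof refer to stage $t$. Let $\mathcal A_1$ consist of the clients $c\in\mathcal A$ for which $\mathcal B(c,10r_{k(c)})$ is rich, and let $\mathcal A_2=\mathcal A\setminus\mathcal A_1$.

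Consider $c\in\mathcal A_2$, and write $k=k(c)$. By (5), the core of $\pi_k(c)$ is heavy. The ball of radius $8r_k$ around its center lies in $\mathcal B(c,10r_k)$, so $\pi_k(c)$ is isolated. Following parents as long as they are isolated leads to a maximal node $u(c)$ of the same chain. By (3) and (5),
$$\mathcal B_c\subseteq\mathcal R(u(c))\qquad\text{and}\qquad g_t(u(c))\le\gamma(c,k).$$
If $u(c)$ were released by an item $(\mathcal Q,i)$, then $2^{-i-1}<\gamma(c,k)$ and this chosen item would block $(c,k)$. Thus $u(c)$ is not released. Moreover, distinct clients of $\mathcal A_2$ give distinct nodes $u(c)$ by (∗), since their balls $\mathcal B_c$ are heavy and disjoint.

Let $\mathcal X$ be the union of the regions $\mathcal R(u(c))$ over $c\in\mathcal A_2$. We claim that $\mathcal B(c',10r')$ is disjoint from $\mathcal X$ for each $c'\in\mathcal A_1$, where $r'=r_{k(c')}$. Suppose that it meets $\mathcal R(u)$, where $u=u(c)$. If $r_u\ge4r'$, this rich ball lies in $\mathcal B(z_u,3r_u+20r')\subseteq\mathcal B(z_u,8r_u)$, although $u$ is isolated. Otherwise $r_u\le r'$, and
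$$\mathcal B_c\subseteq\mathcal R(u)\subseteq\mathcal B(c',10r'+6r_u)\subseteq\mathcal B(c',R_{c'}).$$
This contradicts the assumption on $\mathcal A$ and proves the claim.

Let $Y=y_t(\mathcal F\setminus\mathcal X)$. The claim gives $|\mathcal A_1|\le2Y/3$. By Lemma 6, the regions of the released nodes are disjoint heavy sets outside $\mathcal X$, so $Y\ge3N_t/4$. The regions forming $\mathcal X$ are also disjoint, so $|\mathcal A_2|\le y_t(\mathcal X)+\Gamma_t\le P_t-Y+\Gamma_t$. It follows that
$$|\mathcal A|\le P_t+\Gamma_t-\frac Y3\le P_t+\Gamma_t-\frac{N_t}4<P_t+s+1,$$
where the last step uses (4). As $|\mathcal A|$ is an integer, Lemma 8 follows. ∎

### 3.3 The Construction Step

**Lemma 9** *One can construct in polynomial time a schedule with $|\mathcal D_t|\le P_t+s$ for all $t$ and $\delta(c,\mathcal D_{t_c})\le5R_c$ for all $c$.*

**Proof** We maintain a partition of $\mathcal F$ into *blocks*, initially singletons. There is one round for each distinct radius $R$ among the $R_c$, in increasing order. For each client with $R_c=R$, let $\mathcal U_c$ be the union of the current blocks that meet $\mathcal B(c,R)$. We scan these clients in nondecreasing order of $t'_c$, and *keep* $c$ if $\mathcal U_c$ is disjoint from the sets of the clients already kept in this round. At the end of the round, each kept set $\mathcal U_c$ becomes one block.

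By induction, all blocks have diameter at most $4R$ after this round. Indeed, earlier radii are at most $R/4$, so earlier blocks have diameter at most $R$, and $\mathcal U_c$ has diameter at most $R+2R+R$.

For each client $c$ of the round, some kept client $c'$ of the round has $t'_{c'}\le t'_c$ and a set $\mathcal U_{c'}$ sharing an earlier block with $\mathcal U_c$. That block meets $\mathcal B(c,R)$, so all of $\mathcal U_{c'}$ lies within distance $5R$ of $c$. It is therefore enough to open a facility of $\mathcal U_c$ by stage $t'_c$ for every kept client $c$.

We arrange the kept clients in a forest. The parent of $c$ is the first client kept in a later round whose set contains $\mathcal U_c$. Two kept clients have disjoint sets unless one is an ancestor of the other. Let $\phi(c)$ be the minimum of $t'$ over $c$ and its descendants. Each client with children chooses a child with the least value of $\phi$. These choices partition the forest into paths, each ending at a leaf.

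For a path with top $c$ and leaf $c'$, we open at stage $\phi(c)$ a facility of $\mathcal B_{c'}$ with the latest deadline. This deadline is at least $t'_{c'}\ge\phi(c)$, so we obtain a schedule. For each client $c''$ on the path, the facility lies in $\mathcal U_{c''}$ and is open by stage $\phi(c)\le t'_{c''}$, as required.

It remains to bound $|\mathcal D_t|$. On each path whose facility is open at $t$, take the lowest client $c$ with $\phi(c)\le t$. If $c$ has children, its chosen child has $\phi>t$, and hence so do all its children. Thus $t'_c\le t$, while every proper descendant of $c$ has $t'>t$. None of the clients taken is therefore an ancestor of another, and their balls $\mathcal B(c,R_c)\subseteq\mathcal U_c$ are pairwise disjoint. By Lemma 8, there are at most $P_t+s$ of them. ∎

Algorithm 1 collects the steps.

**Algorithm 1** Construct a solution with surplus at most $s$

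**Require:** An instance of UPGRADABLE PRIORITY $p$-MEDIAN and an integer $s\ge0$

**Ensure:** A solution with surplus at most $s$

```
1  for each candidate G for which program (1) is feasible do
2      Solve (1), and build the nodes and chains of Sect. 3.1
3      Build the items of Sect. 3.2, and apply Lemma 5 with σ = 4(s+1)
4      Compute R_c and t'_c for every client c
5      Construct a schedule by Lemma 9
6  end for
7  return the solution obtained by Lemma 1 from the cheapest schedule
```

**Proof of Theorem 1** Every step takes polynomial time. Lemmas 8 and 9 use only the feasibility of $(x,y)$, so the output has surplus at most $s$. Consider the correct value of $G$. If $\mathrm{opt}=0$, each client is served within distance $80G$, and hence at distance zero. Otherwise, Lemmas 7 and 9 bound the cost by
$$80\sum_cr_{k(c)}\le80(1+86\beta)\,\mathrm{opt}.$$
Since $\beta=O(1+\log(2\Lambda)/(s+1))$ and $\Lambda=O(\min\{L,\log n\})$, Theorem 1 follows. ∎

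## 4 Lower Bounds

We describe instances by their stages and deadlines. Any strictly increasing sequence of positive integers $P_t$ determines valid budgets.

### 4.1 The Gadget

Fix integers $M\ge2$ and $\Delta\ge1$, and let the stages be $1,\dots,m+1$. Consider a set $S=\{e_1<\dots<e_b\}\subseteq[m]$ with $b\le\Delta$. Put $e_0=0$ and $a_i=M^{\Delta+1-i}$. The gadget of $S$ lies on the line and has the following parts.

- Its facilities are an *origin* and $b+1$ *legs*. Leg $i$ lies at distance $a_i$ to the right of the origin.
- For $i\in[b]$, a client at leg $i$ has stage $e_i$ and multiplicity $M^{\Delta+1}$.
- For $i\in[b+1]$, a client at the origin, called *probe* $i$, has stage $e_{i-1}+1$. Its multiplicity is $M^{i-1}$ if $i\le b$, and $\Delta M^b$ if $i=b+1$.

Different gadgets will be at distance at least $a_0=M^{\Delta+1}$ from each other.

We use two ways of serving a gadget. The *direct mode* opens the origin at stage $1$, and leg $i$ at stage $e_i$ for $i\in[b]$. It costs nothing and has $1+|S\cap[t]|$ open facilities at stage $t$.

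The *saving mode* leaves the origin closed and opens leg $i$ at stage $e_{i-1}+1$ for $i\in[b+1]$. It costs $(b+\Delta)M^\Delta\le2\Delta M^\Delta$ and has $1+|S\cap[t-1]|$ open facilities at stage $t$. It thus saves one facility exactly at the stages in $S$. The next lemma rules out other cheap savings.

**Lemma 10** *Suppose that nested facility sets serve the clients of the gadget at cost less than $M^{\Delta+1}$. At each stage $t\le m$, the gadget has at least $1+|S\cap[t]|$ open facilities, unless $t\in S$ and the origin is not open at $t$.*

**Proof** Distinct facilities are at distance at least one, so leg $i$ must be open by stage $e_i$ for each $i\in[b]$. Thus legs $1,\dots,j$ are open at $t$, where $j=|S\cap[t]|$. If the origin is open, we are done. If $t\notin S$, then probe $j+1$ has stage $e_j+1\le t$. Its multiplicity is at least $M^j$, so it is served at distance less than $a_j$. The facility serving it belongs to the gadget and is none of the first $j$ legs. ∎

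### 4.2 The Reductions

**Lemma 11** *Consider an integer $d\ge1$ and a SET COVER instance with $m$ elements, $h$ sets of size at most $\Delta$, and optimum $\kappa$. One can construct an instance of UPGRADABLE PRIORITY $p$-MEDIAN on the line with $L=m+1$, $n\le d(2\Delta h)^{O(\Delta)}$, and all facilities of level $1$ or $L$, with the following property. Every solution with surplus at most $d-1$ and cost at most $\rho\cdot\mathrm{opt}$ yields a cover with at most $2\rho d\kappa$ sets. With binary multiplicities, the construction and the recovery of the cover take time polynomial in $m$, $h$, $\Delta$ and $d$.*

**Proof** Let $M=2\Delta h$. We create $d$ gadgets for each set, with consecutive origins at distance $2M^{\Delta+1}$. Origins have deadline $1$ and legs have deadline $m+1$. With sums taken over all gadgets, define
$$P_t=\sum_S(1+|S\cap[t]|)-d\quad\text{for }t\le m,\qquad P_{m+1}=\sum_S(1+|S|).$$
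Every element belongs to some set, so this sequence is positive and strictly increasing.

Use the saving mode in all copies of the sets of an optimal cover, and the direct mode elsewhere. This saves at least $d$ facilities at each stage $t\le m$. Hence $\mathrm{opt}\le2d\kappa\Delta M^\Delta$.

Now take a solution with surplus at most $d-1$, and let $C$ be the cost of the schedule given by Lemma 1. It suffices to find a cover with at most $C/(\Delta M^\Delta)$ sets. If $C\ge M^{\Delta+1}$, we take all $h$ sets. Otherwise, we take the sets having a gadget whose origin is never opened.

For each $t\le m$, we have $|\mathcal D_t|<\sum_S(1+|S\cap[t]|)$. By Lemma 10, some gadget with $t\in S$ has a closed origin at $t$. This origin has deadline $1$, so it is never opened, and the sets taken form a cover. In each such gadget, the last probe pays at least $\Delta M^ba_{b+1}=\Delta M^\Delta$. This gives the claimed bound. ∎

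The proof is unaffected if we increase the multiplicity of a client at a leg. We can therefore pad the instance to any larger value of $n$.

To keep $n$ small, we need hard instances with small sets. The next lemma is the reduction of Lund and Yannakakis [11]. We include its proof to make the set sizes explicit.

**Lemma 12** *Given a 3SAT formula of size $N$ and an integer $q\ge2$, one can construct in $2^{O(q)}N^{O(\log q)}$ time an integer $V$ and a SET COVER instance with sets of size $2^{O(q)}$. Its optimum is at most $V$ if the formula is satisfiable, and exceeds $qV/8$ otherwise.*

**Proof** Apply Lemmas 2 and 3, and let $V=|U|+|W|$. The elements are the pairs $(e,z)\in E\times\mathcal Z$. For $u\in U$ and $a\in\Sigma$, we create the set $\{(e,z):u\in e,\ z_{\psi_e(a)}=0\}$. For $w\in W$ and $a\in\Sigma$, we create the set $\{(e,z):w\in e,\ z_a=1\}$. Every element lies in some set, and every set has size at most $q^{O(1)}|\mathcal Z|=2^{O(q)}$. A labeling that satisfies all edges gives a cover with $V$ sets.

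Suppose that a cover has at most $qV/8$ sets, and let $A_v$ be the set of labels that it uses at vertex $v$. Since the graph is regular, the average of $|A_u|+|A_w|$ over the edges $(u,w)$ is at most $q/4$. Thus at least three quarters of the edges have $|A_u|+|A_w|\le q$.

For such an edge $e$, the sets $\psi_e(A_u)$ and $A_w$ intersect. Otherwise, some $z\in\mathcal Z$ equals $1$ on the former and $0$ on the latter, and $(e,z)$ is uncovered. Choosing a uniformly random label from each nonempty $A_v$ therefore satisfies $e$ with probability at least $4/q^2$. Some labeling then satisfies at least a $3/q^2$ fraction of all edges, and the formula is satisfiable by Lemma 2. ∎

**Proof of Theorem 2** For the first statement, take a formula of large size $N$ and apply Lemma 12 with $q=\lceil\log\log N\rceil$. This gives $\Delta=\log^{O(1)}N$ and $m,h\le N^{O(\log q)}$. There is hence an absolute integer constant $A\ge1$ such that, for every $d\in[q]$, the instance of Lemma 11 has at most $n=2^{\lceil\log N\rceil^A}$ clients and facilities. We pad each of these instances to exactly this size. Note that $\log\log n\le Aq$.

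Choose $\eta=1/(16A)$, so that $\rho(n)(s(n)+1)\le q/16$. We run the assumed algorithm for every $d\in[q]$, and accept if some run yields a cover with at most $qV/8$ sets. An unsatisfiable formula has no such cover. For a satisfiable formula, the run with $d=s(n)+1$ yields a cover of size at most $2\rho(n)dV\le qV/8$. This decides 3SAT in $2^{\log^{O(1)}N}$ time.

For the second statement, take any SET COVER instance with a large number $m$ of elements, and apply Lemma 11 for every positive integer $d\le\log(m+1)$. With binary multiplicities, this takes polynomial time. The run with $d=s(m+1)+1$ yields a cover of size at most $2\eta\log(m+1)\,\kappa\le\frac12(\ln m)\,\kappa$. Lemma 4 then implies that $\mathrm P=\mathrm{NP}$. ∎

**Proof of Proposition 1** We reduce from 3SAT with five occurrences of each variable, which is NP-hard [13]. Let the formula have $\nu\ge2$ variables and $m$ clauses, and put $\Delta=5$ and $M=\nu^2$. For each literal, we create the gadget of the set of clauses containing it, with all multiplicities multiplied by $M$. The two origins of a variable are at distance $2M^6$. Gadgets of different variables are at distance at least $M^7$.

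We add a stage $0$, which is the new top level, with budget $P_0=\nu$. The other $P_t$ are as in Lemma 11 with $d=1$. Each variable receives one client of stage $0$, located at one of its origins. Origins have the top level and legs have the next level. Since facilities can now only be downgraded, the sole restriction is that legs cannot be opened at stage $0$.

Given a satisfying assignment, use the saving mode for the true literals. Use the direct mode for the false literals, with their origins opened at stage $0$. This respects every $P_t$. The level assignment in the proof of Lemma 1 gives the top level exactly to these $\nu$ origins, so it is permitted. The cost is at most $\nu(10M^6+2M^6)=12\nu M^6$.

Conversely, suppose that a solution costs less than $M^7$. Then each variable has an origin open at stage $0$. By Lemma 10, each clause contains a literal whose origin is closed at stage $0$. No two such literals are complementary, so setting them true satisfies the formula. The gap is thus $M/(12\nu)=\nu/12$, while $n=\nu^{O(1)}$. ∎

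## 5 Conclusions

We have determined, up to constant factors, the polynomial-time approximability of the BUDGETED PRIORITY $p$-MEDIAN problem with upgradable facilities. Unless NP has quasi-polynomial-time algorithms, the best ratio with $s$ extra facilities is $\Theta(1+\log\log n/(s+1))$, both in general metrics and on the line. The two bounds have the same source: one decision about a location affects the budgets during $O(\log n)$ separate ranges of levels, and covering with such ranges costs a further logarithm. We have not optimized the constant in Theorem 1, and reducing it would be necessary for practical use.
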